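# Adaptive Stabilization under Unmatched Uncertainties Can Require Quadratically Many Controller States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states an adaptive controller needs when $p\ge2$ unknown parameters enter a nonlinear plant linearly and are unmatched. The main result concerns an explicit planar plant with a nonlinearity of growth $|x|^b$, a measured regressor signal that satisfies an excitation condition, and a bounded disturbance. Controllers may be arbitrary locally Lipschitz differential equations with continuous clocked resets. For $b=1$, a gradient law with $p+1$ states keeps the plant bounded. For every fixed $b>1$, the minimal number of states grows like $p^2$. For $b>8$ it is exactly $p(p+3)/2-1$, and least squares attains it. We also treat disturbance-free plants. Among piecewise smooth schemes that use only local plant data, regulating every plant that has an unmatched control Lyapunov function takes $p^2/4+O(p)$ states. In both settings, one dynamic adaptation gain per parameter is in general too few.

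## I. Introduction

An adaptive controller must keep in its own state whatever it has learned about the plant. One estimate per parameter is enough for matched uncertainties, for strict-feedback systems [3], and for systems with an adaptive control Lyapunov function [4]. For general unmatched uncertainties, gradient designs have been justified under growth conditions [5]. Lopez and Slotine proposed to remove such conditions by making the adaptation gain a state. They use one gain in [2] and one gain per parameter in [1], giving controllers of order $p+1$ and $2p$. Their hypothesis is a family of control Lyapunov functions, one for each model. The event-triggered least-squares controller of [6] regulates time-invariant plants under a comparable hypothesis, but it stores a $p\times p$ matrix. This paper asks whether that much memory is necessary.

Two lines of work are close to this question. Guo and Xie [7], [8] found growth rates beyond which no controller stabilizes an uncertain discrete-time plant; see [9] for a recent development. Those results do not distinguish controllers by their order. In learning theory, Raz [10] proved a quadratic memory bound for learning parities, and related bounds hold for real linear regression [11]–[13]. Those results count bits and concern estimation. A controller holds real numbers, and it may be able to stabilize the plant without identifying it. We know of no earlier lower bound on the order of a stabilizing controller that is quadratic in the number of parameters.

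We prove two such bounds, each with a matching construction.

1. For an explicit planar plant with disturbances, growth exponent $b$, and a measured regressor satisfying Assumption 2, continuous controllers need quadratically many states as soon as $b>1$. For $b>8$ the minimum is exactly $p(p+3)/2-1$, the size of a parameter vector together with a symmetric matrix of known trace (Theorem 1).
2. Without disturbances, the least order of a local, piecewise smooth scheme that works for every plant with an unmatched control Lyapunov function lies between $\lfloor (p+1)^2/4\rfloor-1$ and $\lfloor (p+2)^2/4\rfloor$ (Theorem 2).

Several ideas are borrowed. The use of Borsuk–Ulam against continuous encodings comes from approximation theory [14]. Confusing two data sets before posing a query is the method of [11]. The race between state growth and parameter accuracy comes from [7], [8]. Lemma 3 follows the strategy of [10], with ranks of derivatives in place of bit counts as in [15]. The upper bounds adapt standard estimators [5], [6], [16].

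*Notation:* Smooth means $C^\infty$. The Euclidean and operator norms are $|\cdot|$, the Frobenius norm is $|\cdot|_F$, and $\|x\|=|x_1|+|x_2|$ for $x\in\mathbb R^2$. A closed ball is $\mathcal B(\bar\theta,r)$. We fix a smooth bump $\sigma$ with support in $(0,1)$, $0\le\sigma\le2$ and $\int\sigma=1$.

## II. Problem Formulation

As in [1], the plant has the form
$$\dot x=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u, \tag{1}$$
and $x$ is measured. The *order* of a controller is its number of real state variables. The clock is not counted.

**Assumption 1.** The parameter $\theta$ is constant and lies in the closed unit ball $\Theta\subset\mathbb R^p$, with $p\ge2$.

The first result concerns one plant of this form with an added disturbance $d$. Divide time into periods of length $T=p+4$, and each period into unit slots numbered $1,\dots,p+4$. Let $\sigma_i(t)$ be a copy of $\sigma$ in slot $i$ of every period, and put $\pi=\sigma_1+\dots+\sigma_{p+1}$. For $b\ge1$ let $g(x_1)=x_1(1+x_1^2)^{(b-1)/2}$. The plant is
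$$
\begin{aligned}
\dot x_1&=\sigma_{p+4}\,(x_2-x_1),\\
\dot x_2&=\sigma_{p+2}\,u-(\dot\pi+\sigma_{p+3})\,g(x_1)\,a(t)^\top\theta+d .
\end{aligned}\tag{2}
$$
The signal $a(t)\in\mathbb R^p$ is measured but is not known in advance.

**Assumption 2.** In each period, $a(t)$ equals a constant $a_i$ in slot $i\le p+1$ and a constant $c$ in the last three slots. The matrix $A$ with rows $a_1^\top,\dots,a_{p+1}^\top$ satisfies
$$|A|_F=1,\qquad c=A^\top\eta\ \text{ for some }|\eta|\le1 .$$
Both $A$ and $c$ may change between periods. Such signals are called *admissible*.

The first $p+1$ slots reveal noisy values of $a_i^\top\theta$. The input acts in slot $p+2$, an unmatched load proportional to $c^\top\theta$ acts in slot $p+3$, and the result passes to $x_1$ in the last slot. Assumption 2 says that the direction of the load has just been excited.

**Definition 1.** A *continuous controller* of order $q$ has the form
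$$\dot z=F(z,x,a,t),\qquad u=U(z,x,a,t),\qquad z\in\mathbb R^q,$$
where, on each closed slot, $F$ and $U$ are continuous and locally Lipschitz in $(z,x)$. At the start of a slot, $z$ may be reset to a continuous function of $z$, $x$ and the new value of $a$. All maps may differ between slots, and $z(0)$ may depend on $x(0)$.

The controller is *robust* if the solution exists for all $t\ge0$ and $x$ is bounded, for every $x(0)$, every $\theta\in\Theta$, every admissible $a$ and every bounded continuous $d$. We write $q^*(p,b)$ for the least order of a robust continuous controller.

No estimator structure is imposed, and the controller may be tailored to (2) by any amount of offline computation.

## III. Main Results

### A. Overview

We first check that (2) satisfies the stabilizability hypothesis of [1], and we construct gradient and least-squares controllers for it. We then show that a controller with too few states confuses two experiments that call for different inputs. A very small disturbance lets this confusion recur in every period. The last subsection removes the disturbance and considers schemes intended for all plants of the form (1).

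### B. Unmatched Control Lyapunov Functions

**Definition 2 (cf. [1], [2]).** A *design* consists of a plant (1), a feedback $u_\theta(x,t)$ and a function $V_\theta(x,t)$, all smooth in $(x,t,\theta)$. For some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and all $\theta\in\Theta$, they satisfy $\alpha_1(|x|)\le V_\theta\le\alpha_2(|x|)$ and
$$Q_\theta:=-\partial_tV_\theta-\nabla_xV_\theta^\top\big(f-\Delta^\top\theta+Bu_\theta\big)\ge\alpha_3(|x|).$$
In addition, $f,\Delta,B,u_\theta$ are bounded for bounded $x$, uniformly in $t$ and $\theta\in\Theta$. The function $V_\theta$ is an *unmatched control Lyapunov function* (uclf).

For the plant (2), put
$$S(t)=\int_0^t(\sigma_{p+2}-\sigma_{p+3})\,d\tau-\pi(t),\qquad y=x_2-S\,g(x_1)\,a^\top\theta .$$
The function $S$ vanishes near the jumps of $a$ and whenever $x_1$ moves. Apply $u_\theta=g(x_1)a^\top\theta-y$ on the support of $\sigma_{p+2}$, cut off smoothly elsewhere. This gives
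$$\dot x_1=\sigma_{p+4}(y-x_1),\qquad \dot y=-\sigma_{p+2}\,y+d .$$
For $d=0$ this is a linear periodic system with both multipliers equal to $e^{-1}$. Its periodic quadratic Lyapunov function is a uclf for (2).

Now replace the load $g(x_1)c^\top\theta$ by a prediction $\beta$ that is constant in slot $p+2$:
$$u=\beta-(x_2-S\beta),\qquad \varepsilon:=\beta-g(x_1)c^\top\theta . \tag{3}$$
Let $x$ and $x^+$ be the states at the start and end of a period, and let $\bar d$ be the supremum of $|d|$ over that period. Throughout the last slot,
$$x_2(t)=e^{-1}x_2+\varepsilon+\nu(t),\qquad|\nu(t)|\le T\bar d .$$
Moreover, $x_1^+$ equals $e^{-1}x_1$ plus a weighted integral of $x_2(t)$ with total weight $1-e^{-1}$. Hence
$$\|x^+\|\le\tfrac23\|x\|+2|\varepsilon|+2T\bar d . \tag{4}$$
Within the period, the state is bounded by a constant times $\|x\|+|g(x_1)|+|\varepsilon|+\bar d$.

### C. Gradient and Least-Squares Adaptation

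**Proposition 1.** *Under Assumptions 1 and 2, $q^*(p,1)\le p+1$, and $q^*(p,b)\le p(p+3)/2-1$ for every $b\ge1$.*

*Proof.* Constants $C,C'$ below depend only on $p$ and $\sigma$.

*Gradient law for $b=1$.* Store an estimate $\hat\theta\in\Theta$ and the value of $x_2$ at the start of the period. Use (3) with $\beta=x_1c^\top\hat\theta$. At the start of the last slot, both $\hat\varepsilon=\varepsilon+\nu$ and $N=1+\|x\|^2$ are available. Reset
$$\hat\theta^+=\mathrm{Proj}_\Theta\big(\hat\theta-x_1c\,\hat\varepsilon/N\big),$$
where $\mathrm{Proj}_\Theta$ is the nearest-point projection. Since $|c|\le1$, the error $\tilde\theta=\hat\theta-\theta$ satisfies
$$|\tilde\theta^+|^2\le|\tilde\theta|^2+(\hat\varepsilon^2-2\varepsilon\hat\varepsilon)/N=|\tilde\theta|^2+(\nu^2-\varepsilon^2)/N .$$
By (4), $\|x^+\|^2\le\frac12\|x\|^2+C(\varepsilon^2+\bar d^2)$. Thus $W=\log N+C|\tilde\theta|^2$ obeys
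$$W^+-W\le\big(C'\bar d^2-\tfrac12\|x\|^2\big)/N .$$
For bounded $d$, the function $W$ can increase only from a bounded set of values, and only by a bounded amount. Therefore $x$ is bounded.

*Least squares for any $b$.* Reset $G$ and $h$ to zero at the start of each period, and integrate
$$\dot G=\pi\,aa^\top,\qquad \dot h=\frac{\ddot\pi\,a\,x_2}{\int\dot\sigma^2}.$$
Integration by parts shows that, after slot $p+1$,
$$G=A^\top A,\qquad h=g(x_1)G\theta+A^\top n,\qquad |n|\le C\bar d .$$
Use (3) with
$$\beta=c^\top\Gamma h,\qquad\Gamma=(G^2+\mu^4I)^{-1}G,\qquad \mu=\tfrac18(1+x_1^2)^{(1-b)/2}.$$
Then
$$\varepsilon=g(x_1)\,\eta^\top A(\Gamma G-I)\theta+\eta^\top A\Gamma A^\top n .$$
Each singular value $s$ of $A$ satisfies $s\mu^4/(s^4+\mu^4)\le\mu$ and $s^4/(s^4+\mu^4)\le1$. Hence $|\varepsilon|\le|x_1|/8+C\bar d$, and (4) gives $\|x^+\|\le\frac{11}{12}\|x\|+C'\bar d$. The controller is robust, and $x\to0$ whenever $d\to0$.

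Since $\operatorname{tr}G=1$ when $G$ is used, one diagonal entry need not be stored. The order is $p(p+1)/2-1+p$. ∎

### D. Minimal Order under Disturbances

We use the Borsuk–Ulam theorem [17]: a continuous map from the unit sphere of a normed space of finite dimension greater than $q$ into $\mathbb R^q$ takes the same value at some pair of antipodal points. Put $C_1=2\sup|\dot\pi+\sigma_{p+3}|$.

**Lemma 1.** *Fix a block of $k\ge2$ coordinates of $\theta$, a ball $\mathcal B(\bar\theta,r)$ in that block, and $0<r'\le r/2$. Fix a continuous controller of order $q$ and the closed-loop state at the start of a period, and let $\bar g=|g(x_1)|$. Suppose that either*

*(i) $q<k(k+1)/2-1$ and $\Lambda=r/r'$, or*

*(ii) $q<k(k+3)/2-1$ and $\Lambda=(r/r')^{1/2}$.*

*Call a disturbance small if it is smooth, vanishes near integer times, and satisfies $|d|\le C_1\bar gr'$. Assume that no solution escapes during the period for parameters in the ball, admissible signals supported on the block, and small disturbances.*

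*Then there are such a signal, a closed-loop trajectory on the period, and a ball $\mathcal B(\theta',r')\subset\mathcal B(\bar\theta,r)$ with two properties. Every parameter in the smaller ball produces this trajectory under some small disturbance, and*
$$|x_1^+|\ge c_0\,\bar g\,r'\Lambda,\qquad c_0=1/(48\sqrt{2k}).$$

*Proof.* All vectors lie in the block, which we identify with $\mathbb R^k$. Note that $r'\Lambda\le r$.

*Step 1: two experiments that leave the same controller state.* Consider pairs $(X,v)$, where $X$ is a symmetric $k\times k$ matrix of trace zero. Take $v=0$ in case (i) and $v\in\mathbb R^k$ in case (ii). These pairs form a space of dimension greater than $q$. Give it the norm
$$\max\{\lambda_{\max}(X)-\lambda_{\min}(X),\ |v|\}.$$
On its unit sphere define
$$A(X)=\frac{\exp(X\log\Lambda)}{\sqrt2\,|\exp(X\log\Lambda)|_F},\qquad \vartheta(v)=\bar\theta+\frac r4v .$$
The matrix $A(X)$ is symmetric and positive definite, with $|A(X)|_F^2=1/2$. Its largest eigenvalue lies in $[1/\sqrt{2k},1/\sqrt2]$. Its condition number is $\Lambda^{\lambda_{\max}(X)-\lambda_{\min}(X)}\le\Lambda$.

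Let $a_1,\dots,a_k$ be the rows of $A(X)$, and let $a_i=0$ for $k<i\le p$. Run the first $p$ slots with parameter $\vartheta(v)$ and $d=0$. The input has no effect in these slots and $\int\dot\sigma=0$, so $x$ returns to its initial value. The final controller state is continuous in $(X,v)$. By Borsuk–Ulam, it is the same for some $(X,v)$ and $(-X,-v)$. Write $A_\pm=A(\pm X)$ and $\vartheta_\pm=\vartheta(\pm v)$.

*Step 2: two well-separated parameters.* We find $\theta_\pm\in\mathcal B(\bar\theta,r/2)$ such that, with $w=\theta_+-\theta_-$,
$$|A_\pm(\theta_\pm-\vartheta_\pm)|\le r',\qquad |A_\pm w|\ge\frac{r'\Lambda}{4\sqrt{2k}} . \tag{5}$$

If $|v|=1$, we are in case (ii), and we take $\theta_\pm=\vartheta_\pm$. Then $|w|=r/2$, so
$$|A_\pm w|\ge\frac{r}{2\Lambda\sqrt{2k}}=\frac{r'\Lambda}{2\sqrt{2k}}.$$

Otherwise $\lambda_{\max}(X)-\lambda_{\min}(X)=1$. Let $e_+,e_-$ be orthonormal eigenvectors for these two eigenvalues. Then $e_\pm$ is a top eigenvector of $A_\pm$, while $|A_\pm e_\mp|\le1/\Lambda$. Set
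$$\theta_+=\vartheta_++t_+e_-,\qquad\theta_-=\vartheta_--t_-e_+,\qquad|t_\pm|=r'\Lambda/4 .$$
The first inequality in (5) follows. Since $e_\mp^\top w=e_\mp^\top(\vartheta_+-\vartheta_-)+t_\pm$, the two signs can be chosen so that $|e_\pm^\top w|\ge r'\Lambda/4$. The second inequality then follows from $|A_\pm w|\ge|e_\pm^\top w|/\sqrt{2k}$.

*Step 3: a continuation admissible for both experiments.* Put
$$\gamma=\tfrac13\min_\pm|A_\pm w|,\qquad \eta_\pm=\frac{\gamma A_\pm w}{|A_\pm w|^2},\qquad c_\pm=A_\pm\eta_\pm .$$
Then $|\eta_\pm|\le1/3$, $|c_\pm|\le1/(3\sqrt2)$ and $c_\pm^\top w=\gamma$. In particular, $c_+-c_-$ is orthogonal to $w$. We can therefore choose $a_{p+1}$ with
$$a_{p+1}^\top w=0,\qquad |a_{p+1}|^2=\tfrac12,\qquad c_+-c_-=t\,a_{p+1}\ \text{ for some }|t|\le\tfrac23 .$$
If $c_+=c_-$, this choice uses $k\ge2$. Take $c=c_+$. Since
$$c=A_+\eta_+=A_-\eta_-+t\,a_{p+1},$$
both completed signals satisfy Assumption 2.

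*Step 4: one experiment fails.* Continue each experiment from slot $p+1$ with parameter $\theta_\pm$ and $d=0$. The two trajectories agree in slot $p+1$ because $a_{p+1}^\top w=0$. They agree in slot $p+2$ because $\theta$ does not act there. After slot $p+3$, the two values of $x_2$ differ by $\bar g\gamma$. The two values of $x_1^+$ therefore differ by $(1-e^{-1})\bar g\gamma$. For one sign, (5) gives
$$|x_1^+|\ge\bar g\gamma/4\ge c_0\bar gr'\Lambda.$$
Keep that experiment and let $\theta'=\theta_\pm$. The ball $\mathcal B(\theta',r')$ lies in $\mathcal B(\bar\theta,r)$.

Let $\theta_{\rm ref}(t)$ equal $\vartheta_\pm$ in the first $p$ slots and $\theta'$ afterward. A constant parameter $\theta\in\mathcal B(\theta',r')$ produces the chosen trajectory under
$$d=(\dot\pi+\sigma_{p+3})\,g(x_1)\,a^\top(\theta-\theta_{\rm ref}).$$
By (5), $|a^\top(\theta-\theta_{\rm ref})|\le2r'$, so this disturbance is small. ∎

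Repeating the lemma in every period gives the main theorem. Define
$$b_\ell=(\ell+1)^{1+1/\ell}/\ell,\qquad \ell=1,2,\dots$$
Thus $b_1=4$ and $b_\ell\to1$.

**Theorem 1.** *Consider the plant (2) under Assumptions 1 and 2.*

*(a) If $b>b_\ell$ and $k=\lfloor p/\ell\rfloor\ge2$, then $q^*(p,b)\ge k(k+1)/2-1$. Hence $q^*(p,b)$ grows like $p^2$ for every fixed $b>1$.*

*(b) If $b>8$, then*
$$q^*(p,b)=\frac{p(p+3)}2-1 .$$

*In both cases, for every $\delta>0$ there is an initial state $x(0)$ with the following property. For each continuous controller of order below the stated bound, there are $\theta\in\Theta$, an admissible signal, and a smooth disturbance with $|d(t)|\le\delta e^{-t}$, such that the closed loop escapes in finite time or $x$ is unbounded.*

*Proof.* The upper bounds are in Proposition 1, so it suffices to prove the last statement. In case (a), put $\alpha=\ell/(\ell+1)$. In case (b), put $\ell=1$, $k=p$ and $\alpha=1/4$. Let $\lambda=(\ell+1)^{1/\ell}$. In both cases the hypothesis on $b$ says that $b\alpha>\lambda$. Fix $\epsilon>0$ with $b(\alpha-\epsilon)>\lambda$.

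Start from $x(0)=(R,0)$, where $R$ will be large in terms of $p,b,\ell,\epsilon,\delta$. Assume that no solution from this state escapes in finite time under the allowed data, since otherwise we are done.

Divide the first $\ell k$ parameters into $\ell$ blocks of size $k$, and set the other parameters to zero. In period $j=0,1,\dots$ we use block $j\bmod\ell$. Let $g_j$ be the value of $|g(x_1)|$ at the start of period $j$. Define also $g_j=g_0^{\lambda^j}$ for $-\ell\le j<0$, and put $r_j=g_j^{-1-\epsilon}$. Initially assign to block $i\in\{0,\dots,\ell-1\}$ the ball $\mathcal B(0,r_{i-\ell})$. For large $R$, the product of these balls lies in $\Theta$.

We maintain three properties at the start of period $j$:

- $g_{i+1}\ge g_i^\lambda$ for $-\ell\le i<j$.
- The ball of the current block has radius $r_{j-\ell}$.
- Every parameter in the product of the balls produces the trajectory constructed so far, under a smooth disturbance that vanishes near integer times and satisfies $|d(t)|\le\delta e^{-t}$.

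The first property gives $g_{j-\ell}\le g_j^{1/(\ell+1)}$. Hence, for large $R$,
$$r_{j-\ell}/r_j\ge g_j^{\ell/(\ell+1)}\ge2 .$$
Apply Lemma 1 with $r=r_{j-\ell}$ and $r'=r_j$, using (i) in case (a) and (ii) in case (b). In both cases $\Lambda\ge g_j^\alpha$. A small disturbance satisfies
$$|d|\le C_1g_j^{-\epsilon}\le C_1g_0^{-\epsilon\lambda^j}\le\delta e^{-(j+1)T},$$
where the last inequality holds for all $j$ at once when $R$ is large. The no-escape hypothesis of the lemma therefore holds, and the third property is preserved.

Replace the ball of the current block by the new ball of radius $r_j$. It is next used in period $j+\ell$, which preserves the second property. Finally, $|g(x_1)|\ge|x_1|^b$ gives
$$g_{j+1}\ge\big(c_0\,g_j^{\alpha-\epsilon}\big)^b\ge g_j^\lambda$$
for large $R$. This completes the induction.

The products of balls are nested and compact, so they contain a common $\theta$. This parameter produces the entire trajectory, with a disturbance that obeys the required bound. Along that trajectory $g_j\to\infty$. ∎

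*Remark 1.* The matrix $X$ records which parameter directions were measured accurately. In case (i), the two experiments even have the same least-squares estimate $\bar\theta$. The controller fails because it has forgotten which components of that estimate to trust. This is the information that a full adaptation gain matrix carries.

*Remark 2.* The proof uses only uniqueness of solutions and their continuous dependence on the measured signals. It does not cover discontinuous resets, such as rounding many measurements and packing their digits into one register.

### E. Universal Schemes without Disturbances

The laws in [1] and [2] are formulas meant to apply to any design. They evaluate the plant data and their derivatives at the current state. The next definition describes such rules and also allows switching logic.

Call a partially defined map *piecewise smooth* if its domain is a countable union of Borel sets, on each of which the discrete variables are constant and the map agrees with a smooth map defined on an open set.

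**Definition 3.** A *scheme* of order $q$ assigns to every design with $p$ parameters a deterministic controller, with state $z\in\mathbb R^q$ and a logic mode in $\mathbb N$. The controller may flow and jump. States at a given time are taken before any jump at that time.

- The scheme is *local* if its initialization, input, flow and jumps are determined by the present time, the present closed-loop state, and the design data in an arbitrarily small neighborhood of the present $(x,t)$. The data may be read at all parameter values.
- It is *regular* if, whenever the design depends smoothly on a finite-dimensional parameter $a$ and $t_0<t_1$, the closed-loop state at $t_1$ is a piecewise smooth function of the state at $t_0$, of $a$ and of $\theta$.
- It is *universal* if, for every design, every $\theta\in\Theta$ and every $x(0)$, the solution exists for all $t\ge0$ and $x\to0$.

A smooth differential equation built from finitely many derivatives of the design data, evaluated at $(x,t,\hat\theta)$, is local and regular.

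The lower bound needs a family of plants that punishes every inaccurate prediction. Let $\chi$ be smooth and even, with $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$, and $0\le\chi'\le2$ on $[1,2]$. Then $\chi(s)\le s^2$ and $0\le s\chi'(s)\le4$. Choose vectors $a_j\in O=\{a:0<|a|<1/2\}$ and positive integers $L_j$.

In this subsection, round $j\ge1$ is the interval $[4j-4,4j]$, and $\sigma_1,\dots,\sigma_4$ are copies of $\sigma$ in its four unit slots. In round $j$ consider
$$
\begin{aligned}
\dot x_1&=-x_1+5\sigma_4H(x_1,x_2)\,x_1,\qquad H(x_1,x_2)=\chi(x_1/j)\,\chi(L_jx_2),\\
\dot x_2&=-x_2+\sigma_2u-\sigma_3\,x_1a_j^\top\theta .
\end{aligned}\tag{6}
$$
Write $\mathcal F(x_1,x_2,t,u,\theta)$ for the right side, with all $\sigma_i=0$ for $t\le0$. We make the plant time-invariant by replacing the clock with a third state:
$$\dot x=\zeta\begin{bmatrix}\mathcal F(x_1,x_2,x_3,u,\theta)\\1\end{bmatrix}-(1-\zeta)\begin{bmatrix}x_1\\x_2\\ \tanh x_3\end{bmatrix},\qquad \zeta=\chi\Big(\frac{10x_1}{\sqrt{1+x_3^2}}\Big). \tag{7}$$

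**Lemma 2.** *The plant (7) belongs to a time-invariant design, whose Lyapunov inequality holds for every $\theta\in\mathbb R^p$. For $x_3\in[4j-4,4j]$, the data depend on the chosen sequences only through $a_j$ and $L_j$, and smoothly on $a_j$. Near the endpoints of this interval they depend on neither.*

**Lemma 3.** *Let $n<\lfloor(p+1)^2/4\rfloor$. Fix $\xi_0\in\mathbb N\times\mathbb R^n$, and let*
$$\xi_i=\Phi_i(\xi_{i-1},a_i,a_i^\top\theta)\in\mathbb N\times\mathbb R^n,\qquad 1\le i<j,$$
*where each $\Phi_i$ is piecewise smooth. Let $E$ be a Borel set of points $(\theta,a_1,\dots,a_j)$ on which $\xi_{j-1}$ is defined and $a_j^\top\theta$ is a function of $(\xi_{j-1},a_j)$. Then $E$ is meager.*

Both lemmas are proved in the Appendix.

**Theorem 2.** *Under Assumption 1, the least order $q_{\rm u}$ of a local, regular, universal scheme satisfies*
$$\Big\lfloor\frac{(p+1)^2}4\Big\rfloor-1\le q_{\rm u}\le\Big\lfloor\frac{(p+2)^2}4\Big\rfloor .$$
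*Every local regular scheme of order below the lower bound fails on some plant (7): for some $\theta\in\Theta$, the solution from $(e^5,0,0)$ ceases to exist or has $x$ unbounded.*

*Proof. Lower bound.* Let $q+1<\lfloor(p+1)^2/4\rfloor$. Suppose that round $j$ starts with $x_1=e^{j+4}$ and $x_3=t$, as round 1 does. Since $\dot x_1\ge-x_1$, we have $x_1\ge e^j>2j$ throughout the round, whatever the input. Thus $\zeta=1$, $x_3=t$, and (6) holds.

Let $\beta_j$ be the ratio $x_2/x_1$ at the end of slot 2. At the end of slot 3, the ratio is $\beta_j-a_j^\top\theta$. Call the round a *miss* if
$$|\beta_j-a_j^\top\theta|\ge1/L_j .$$
In a miss, $L_j|x_2|\ge e^j>2$ throughout slot 4. Then $H=1$ there, and the round ends with $x_1=e^{j+5}$. An unbroken sequence of misses therefore makes $x$ unbounded.

Along such a sequence, the closed-loop state after round $i$ is determined by
$$\xi_i=(\text{mode},z,x_2)\in\mathbb N\times\mathbb R^{q+1}.$$
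By locality and Lemma 2, $\xi_0$ is fixed, and $\xi_i$ depends only on $i$, $L_i$ and $(\xi_{i-1},a_i,a_i^\top\theta)$. This dependence is piecewise smooth: replace $\theta$ by $(a_i^\top\theta)a_i/|a_i|^2\in\Theta$ and use regularity. Also, $\theta$ does not act in the first two slots, so $\beta_j=\beta_{j,L_j}(\xi_{j-1},a_j)$ for Borel functions $\beta_{j,L}$.

Fix $j$ and $L_1,\dots,L_{j-1}$. Let $E$ be the set of $(\theta,a_1,\dots,a_j)$ with the following two properties:

- The first $j-1$ rounds are completed and are misses.
- For every value of $L_j$, the ratio $\beta_j$ is defined and round $j$ is not a miss.

This set is Borel, and on it
$$a_j^\top\theta=\lim_{L\to\infty}\beta_{j,L}(\xi_{j-1},a_j).$$
By Lemma 3, $E$ is meager. There are countably many such sets. The Baire category theorem gives a point of $\operatorname{int}\Theta\times O^{\mathbb N}$ that avoids all of them. For this point, choose $L_1,L_2,\dots$ successively so that each round is a miss or the solution ceases to exist. By locality, later choices do not affect earlier rounds.

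*Upper bound.* The controller stores an affine subspace that contains $\theta$, in the form
$$\mathcal A=\{\vartheta:\vartheta_I=h+M\vartheta_J\}.$$
The index set $I$ is the mode, $J$ is its complement, and initially $I=\emptyset$. Let $\hat\theta$ be the point of least norm in $\mathcal A$. It is smooth in $(h,M)$, and it lies in $\Theta$ because $|\hat\theta|\le|\theta|$. Between jumps, hold $(h,M)$ constant and set
$$u=u_{\hat\theta},\qquad\dot v=-Q_{\hat\theta},\qquad\dot\psi=\phi_J+M^\top\phi_I,\qquad\text{where }\phi=\Delta\nabla_xV_{\hat\theta}.$$
Initially and after each jump, put $v=V_{\hat\theta}$ and $\psi=0$. We have $\dot V_{\hat\theta}=-Q_{\hat\theta}+\phi^\top(\hat\theta-\theta)$, and both $\hat\theta$ and $\theta$ lie in $\mathcal A$. Hence
$$\varepsilon:=V_{\hat\theta}-v=\psi^\top(\hat\theta_J-\theta_J).$$

Jump at time $t$ if, for some integer $i\ge1$, both $2^it\in\mathbb Z$ and $\varepsilon\ge2-1/i$. A compact interval on which $\varepsilon<2$ contains only finitely many such times. If $\varepsilon$ were to reach 2, its local Lipschitz continuity would give such a time strictly earlier. The jump times are therefore well defined, and $\varepsilon<2$ always.

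At a jump, $\varepsilon\ge1$, so $\psi\ne0$. Intersect $\mathcal A$ with the hyperplane $\psi^\top\vartheta_J=\psi^\top\hat\theta_J-\varepsilon$, and eliminate the first variable whose coefficient has the largest magnitude. The new subspace contains $\theta$ and has smaller dimension. Thus there are at most $p$ jumps.

After a jump at $t_0$, or from $t_0=0$, and until the next jump,
$$V_{\hat\theta}(x(t),t)+\int_{t_0}^t\alpha_3(|x|)\,d\tau\le V_{\hat\theta}(x(t_0),t_0)+2 .$$
The solution therefore exists for all time, with $x$ and $\dot x$ bounded. Barbalat's lemma gives $x\to0$.

When $|I|=k$, the variables $(M,h,\psi,v)$ have $(k+1)(p+1-k)\le\lfloor(p+2)^2/4\rfloor$ entries. The scheme is local. For regularity, allow arbitrary starting states and leave the solution undefined if a jump is ill defined. There are countably many finite lists of dyadic jump times and pivots. Each list occurs on a Borel set, and on that set the transition is a composition of smooth flows and resets. ∎

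*Remark 3.* Locality is used in the lower bound. Theorem 2 does not restrict a controller computed offline from global knowledge of one disturbance-free plant. Theorem 1 needs no locality assumption.

## IV. Consequences for Dynamic Adaptation Gains

The table compares the orders of the dynamic gain laws with the bounds above.

| $p$ | One gain [2] | Individual gains [1] | $q^*(p,b)$ for $b>8$ | $q_{\rm u}$ |
|---|---|---|---|---|
| 3 | 4 | 6 | 8 | 3 to 6 |
| 7 | 8 | 14 | 34 | 15 to 20 |
| 20 | 21 | 40 | 229 | 109 to 121 |

For $b>8$ and $p\ge3$, no continuous controller with $p$ estimates and $p$ gains is robust for (2), whatever its update laws. Lower growth has the same effect when $p$ is larger. For $g(x_1)=x_1+x_1^3$ we have $3>b_2\approx2.60$, so twenty parameters require at least 54 states.

Theorem 2 bears on the disturbance-free claims of [1] and [2]. Their proofs keep the gains bounded away from zero by writing each gain as a function of an auxiliary state $\rho$. They do not exclude that $\rho\to-\infty$ in finite time.

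This gap cannot be closed for the single-gain law. With a smooth scaling function of positive derivative, that law is a local regular scheme of order $p+1$, so it is not universal for $p\ge5$. Likewise, no local regular scheme of order $2p$ is universal for $p\ge7$. We have not verified regularity of the particular switched laws in [1], so the last statement applies to their regular implementations.

## V. Conclusion

For the plant (2) and continuous controllers, linear growth can be handled with $p+1$ states, while every exponent $b>1$ requires quadratically many. For $b>8$, no state of the least-squares controller can be saved. Without disturbances, the existence of a uclf does suffice for adaptive regulation, and the cost for a local regular scheme is $p^2/4+O(p)$ states. The exact value of $q^*(p,b)$ for $1<b\le8$ remains open, as does the extension of Theorem 2 to schemes that are only locally Lipschitz.

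## Appendix

*Proof of Lemma 2.* First consider (6). With integrals taken from the start of the round, put
$$S=\int(\sigma_1-\sigma_3),\qquad 1+w=\exp\Big(30\int(\sigma_2-\sigma_4)\Big).$$
Let $y=x_2-Sx_1a_j^\top\theta$ and $\nu=1+|\theta|^2$, and define
$$V_\theta=\nu x_1^2\big(1+wH(x_1,y)\big)+y^2,\qquad u_\theta=-15e^{30}\nu L_j^2\,S\,\chi(x_1/j)\,x_1^2\,y .$$
Near the ends of each round, $V_\theta=\nu x_1^2+x_2^2$ and $u_\theta=0$. We use these expressions for $t\le0$ as well. The data are smooth and depend on the sequences as claimed. For $\theta\in\Theta$, the function $V_\theta$ lies between two fixed positive multiples of $x_1^2+x_2^2$.

Since $S\sigma_4=0$, we have $\dot y=-y+\sigma_2u_\theta-\sigma_1x_1a_j^\top\theta$. The terms $-x_1$ and $-y$ contribute at most $-2V_\theta$ to $\dot V_\theta$, because $H$ is nondecreasing in the magnitude of each argument. The other contributions are as follows.

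- In slot 1, $w=0$, and the contribution is at most $2|y||x_1||\theta|\le V_\theta$.
- In slot 2, $S=1$ and $\nu x_1^2\dot wH\le-2\sigma_2yu_\theta$, because $\chi(L_jy)\le L_j^2y^2$. The input contributes at most $2\sigma_2yu_\theta$. The sum is nonpositive.
- In slot 3, there is no other contribution.
- In slot 4, $y=x_2$, and $5\sigma_4Hx_1\partial_{x_1}V_\theta\le30\sigma_4(1+w)\nu x_1^2H=-\nu x_1^2\dot wH$. The sum is again nonpositive.

Hence $\dot V_\theta\le-V_\theta$.

For (7), replace $t$ by $x_3$ in $V_\theta$ and $u_\theta$, and let $W_\theta=V_\theta+x_3^2/200$.

Where $\zeta>0$, we have $V_\theta\ge x_1^2\ge(1+x_3^2)/100\ge|x_3|/50$. The derivative of $W_\theta$ along $(\mathcal F,1)$ is then at most $-V_\theta/2\le-V_\theta/4-x_3^2/400$.

Where $\zeta<1$, either $x_3\le0$, or $x_3\in[4j-4,4j]$ and $|x_1|<j$. In both cases $V_\theta=\nu x_1^2+y^2$ and $|\partial_{x_3}V_\theta|\le V_\theta$. The derivative along $-(x_1,x_2,\tanh x_3)$ is then at most $-V_\theta-x_3\tanh x_3/100$.

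Taking the convex combination gives
$$\dot W_\theta\le-\tfrac14V_\theta-\tfrac1{400}\,x_3\tanh x_3 .$$
The magnitude of the right side is positive definite and radially unbounded, uniformly in $\theta\in\Theta$. Thus $W_\theta$ is a uclf. ∎

The next proof uses two facts from [18, Section 8]. A nonmeager Borel set is comeager in some nonempty open set. A comeager subset of a box is comeager in some segment parallel to the last axis (Kuratowski–Ulam).

*Proof of Lemma 3.* Suppose that $E$ is not meager. Divide it according to which piece of each $\Phi_i$ is used. One part $E'$ is comeager in an open box $U$ on which the corresponding smooth maps can be composed. The modes are constant on $E'$, so we drop them and regard each $\xi_i$ as a smooth map from $U$ to $\mathbb R^n$. We will shrink $U$ finitely many times.

Write $D$ for the differential on $U$. First shrink $U$ so that every $D\xi_i$ and $(D\xi_i,D\theta)$ has constant rank. Define
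$$K_i=\big(D\theta(\ker D\xi_i)\big)^\perp\subset\mathbb R^p .$$
Equivalently, $c\in K_i$ when $c^\top D\theta$ is a linear combination of the rows of $D\xi_i$. This is a smooth family of subspaces that depends only on $(\theta,a_1,\dots,a_i)$, and $K_0=0$.

*Step 1: $K_i\subset K_{i-1}+\mathbb Ra_i$.* Let $v$ be orthogonal to $K_{i-1}$ and to $a_i$. Some tangent vector in $\ker D\xi_{i-1}$ has $\theta$-component $v$ and $a_i$-component zero. It annihilates the differentials of all three arguments of $\Phi_i$. Hence it lies in $\ker D\xi_i$, and $v\perp K_i$.

*Step 2: a rank bound.* Let $c_1,\dots,c_k$ be a smooth local basis of $K_i$. We claim that the linear map
$$\ker D\theta\ni v\longmapsto(\partial_vc_1,\dots,\partial_vc_k)\in(\mathbb R^p/K_i)^k \tag{8}$$
has rank at most $n-k$.

By constant rank, $c_l^\top D\theta=\lambda_l^\top D\xi_i$ for a smooth $\lambda_l$. Take the exterior derivative of this identity. Evaluate it on $v\in\ker D\xi_i\cap\ker D\theta$ and $v'\in\ker D\xi_i$. The result is $(\partial_vc_l)^\top D\theta(v')=0$, so $\partial_vc_l\in K_i$. Thus (8) factors through the restriction of $D\xi_i$ to $\ker D\theta$. That restriction has rank $\operatorname{rank}D\xi_i-k\le n-k$.

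*Step 3: $K_i$ stays small.* Let $\kappa=\lceil p/2\rceil$, so that $n<\kappa(p+1-\kappa)$. Consider a smooth family $K$ with local basis $c_1,\dots,c_k$, where $k\le\kappa$. Call it *free* at a point if there are vectors $w_1,\dots,w_{\kappa-k}$ such that $W=K+\operatorname{span}(w_1,\dots,w_{\kappa-k})$ has dimension $\kappa$ and
$$\ker D\theta\ni v\longmapsto(\partial_vc_1,\dots,\partial_vc_k)\in(\mathbb R^p/W)^k$$
is onto.

Freeness does not depend on the basis. It passes to smooth subfamilies, with the same $W$. Both conditions say that a matrix whose entries are smooth in the point and polynomial in the $w_l$ has full rank. Hence freeness persists at nearby points, and at a free point the suitable tuples $(w_l)$ are dense.

We show by induction that, after shrinking $U$, each $K_i$ is free and has dimension less than $\kappa$. This holds for $K_0$.

Assume it for $K_{i-1}$. Choose a suitable tuple with $w_1$ close to $a_i$, and move the point by setting $a_i=w_1$. This changes neither $K_{i-1}$ nor its derivatives. The family $K_{i-1}+\mathbb Ra_i$ is free there with the same $W$, because variations of $a_i$ move the added basis vector arbitrarily and leave the others fixed.

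By Step 1, $K_i$ is free near this point and has dimension at most $\kappa$. If its dimension were $\kappa$, then $W=K_i$, and (8) would have rank $\kappa(p-\kappa)>n-\kappa$. This contradicts Step 2 and completes the induction.

*Step 4: conclusion.* Since $K_{j-1}\ne\mathbb R^p$, we can shrink $U$ so that $a_j\notin K_{j-1}$. The map $(\xi_{j-1},a_j)$ has constant rank, and $D(a_j^\top\theta)$ is not in the row space of its differential. By the rank theorem, there is a coordinate box in which $a_j^\top\theta$ is the last coordinate and $(\xi_{j-1},a_j)$ does not depend on that coordinate. By hypothesis, $E'$ meets each segment parallel to the last axis at most once. This contradicts Kuratowski–Ulam. ∎
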